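\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\hypersetup{hidelinks}
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}[thm]{Remark}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{Def}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{^{\mathsf T}}

\title{Many Households and One Central Bank:\\ Why Stability Without Foresight Requires Fluctuations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Patsuk and Berry showed that an optimizing Central Bank can turn the Ramsey--Cass--Koopmans saddle into a sink, so that a representative household needs no foresight. We study the same question for $H$ households with separate budgets, analytic utilities and a common discount rate above the rate of population growth. When $H\geq3$, no smooth policy stabilizes any steady state. Stability can be restored by a cycle. Under the Patsuk--Berry controllability condition and a rank condition on preferences, a Central Bank with one instrument and a time-independent objective can sustain an arbitrarily small stable cycle, near which every trajectory is optimal for every agent. Without the rank condition, no policy meets all transversality conditions from more than a null set of wealth levels. For $H\geq3$ the condition holds when households have distinct constant relative risk aversions, and fails when they share one. Under the same two conditions, if log marginal utility is confined to a generic band of width $2\varepsilon$ near the steady state, the largest error that any policy can correct has exact order $\varepsilon^{H-1}$, and an optimizing Central Bank attains this order.
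\end{abstract}

\section{Introduction}

In the growth model of Ramsey~\cite{Ramsey}, Cass~\cite{Cass} and Koopmans~\cite{Koopmans}, a household has two tasks. It must adjust its consumption to the current return on capital, which takes only current information. It must also start from the one level of consumption that exactly exhausts its lifetime budget, which takes knowledge of the entire future. Patsuk and Berry~\cite{PB} recently showed that an institution can relieve the household of the second task. They add a Central Bank that acts on the return to capital and maximizes an objective of its own. The household system is controllable when a quantity $D$, built from preferences and technology, is nonzero. When $D>0$ the steady state can be made asymptotically stable, and with positive effective discounting the transversality conditions then hold from every nearby initial condition.

Their economy has a single household. An actual economy has many, each with its own budget and its own mistakes, and all of them face the same rate of return. Whether policy can take the place of foresight therefore depends on whether one instrument can correct many independent errors at once.

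Here we answer this question near the steady state, for any finite number $H\geq2$ of households. We assume that they have analytic utilities, may borrow, and share a discount rate exceeding the rate of population growth. The answer has three parts.

First, the stable steady state does not survive. With three or more households, under any smooth policy with finitely many internal variables, almost no trajectory converges to a rest point (Theorem~\ref{Impossibility}).

Second, a stable \emph{cycle} can take its place. Suppose that $D\neq0$ and that the households' consumption responses satisfy a rank condition. We construct a time-independent objective for the Central Bank under which the economy has a periodic orbit as close to the steady state as we wish. From an open set of wealth levels, consumption levels and shadow prices, the economy converges to this orbit or to a neighbouring one, and every household and the Central Bank are at a global optimum of their own problems. The rank condition is also necessary: without it even a clairvoyant policy fails from almost every initial distribution of wealth (Theorem~\ref{Main}). For $H\geq3$ it fails under a common constant relative risk aversion, which is the standard justification for a representative household.

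Third, the cost of this stability can be determined. Confine log marginal utility to a band of width $2\varepsilon$, centred near the steady state and away from a discrete set of exceptional points. Under the same two conditions, the largest error in wealth that any policy can correct has exact order $\varepsilon^{H-1}$, and our Central Bank achieves this order. For $H\geq3$, a policy that stands ready to correct errors within such a band must keep the economy fluctuating forever, even if no error ever occurs (Theorem~\ref{Precaution}).

\section{Economic Background and Intuition}

Hahn (1966)~\cite{Hahn} and Kurz (1968)~\cite{Kurz} showed that growth paths along which markets clear and short-run expectations are correct need not approach balanced growth. Heller (1975)~\cite{Heller} recovered stability with an auctioneer and complete futures markets. Patsuk and Berry (2026)~\cite{PB}, whose model and stability question we take over, recover it with a second optimizer. Their sink is a strong form of the indeterminacy of open-loop Nash equilibrium, a phenomenon studied by Feichtinger, Dawid, Novak and Wirl (1997)~\cite{FDNW} and, for linear-quadratic policy games, by Okano~\cite{Okano}. Oscillations appear in~\cite{PB} as a possible side effect of policy. In the present paper they are the means by which policy works.

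\subsection{On the Distribution of Wealth}

Gorman (1953)~\cite{Gorman} identified the preferences for which aggregate demand is independent of distribution, and Lewbel (1991)~\cite{Lewbel} measured departures from such cases by the rank of the demand system. Our rank condition is of the same kind. Chatterjee (1994)~\cite{Chatterjee} and Caselli and Ventura (2000)~\cite{CV} used aggregation to follow the distribution of wealth along the saddle path. Auclert (2019)~\cite{Auclert} showed how a change in interest rates redistributes, to first order, according to each household's exposure. In all of this work households choose their consumption so as to satisfy their budgets. We ask instead whether the interest rate can satisfy the budgets for them.

Exposure supplies the intuition. At a steady state, a small change in the return moves wealth among households in one fixed direction, whatever its date. Errors in the other directions compound unchecked. Along a cycle, households with different preferences move differently, and so the direction of redistribution turns. The same instrument, used at different phases, then does the work of many instruments.

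\subsection{On Stabilization Along a Periodic Orbit}

Several of our tools come from control theory. That an uncontrollable unstable mode prevents smooth stabilization is classical; see Brockett (1983)~\cite{Brockett}. Gaining controllability by linearizing along a loop is the return method of Coron (1992)~\cite{Coron}, and steering many systems by one input through their differences is the idea of ensemble control~\cite{LK}. We also use weighted rescaling~\cite{Hermes}, Brunovsk\'y's idea of moving Floquet multipliers with concentrated gains~\cite{Brunovsky}, and a version of the uniting of a local with a non-local feedback~\cite{AP}.

These methods produce a feedback rule. An optimizing Central Bank brings two further difficulties. It has $H$ shadow prices, whose errors must also die out, so one rule must stabilize two different linear systems; periodic gains are known to help with problems of this kind~\cite{KPT}. In addition its problem is not concave, so its first-order conditions do not by themselves establish optimality.

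\section{A Ramsey--Cass--Koopmans System with Many Households}

\subsection{The Dynamical System}

There are $H\geq2$ households. Each utility $u_i$ is real analytic on $(0,\infty)$, with $u_i''<0$ and with $u_i'$ mapping onto $(0,\infty)$. We put $\sigma_i:=-u_i'/u_i''$. The technology $f$ is continuous on $[0,\infty)$ and smooth on $(0,\infty)$, with $f(0)=0$, $f''<0$ and $f'$ mapping onto $(0,\infty)$. The rates of time preference, population growth and depreciation satisfy $\delta+\rho>0$ and
\[
a:=\rho-n>0 .
\]
Household $i$ has wealth $k_i\in\R$ and consumption $c_i>0$. Aggregate capital is $K:=\sum_ik_i>0$. The household receives a share $\ell_i>0$ of the wage bill $w(K):=f(K)-Kf'(K)$, where $\sum_i\ell_i=1$.

\begin{Def}
A \emph{path} is a solution on $[0,\infty)$, for some locally integrable instrument $m(t)$, of
\begin{align}
\dot k&=F(k,c,m):=\bigl(f'(K)+m-n-\delta\bigr)k+w(K)\ell-c, \label{eq:k}\\
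\dot c_i&=\sigma_i(c_i)\bigl(f'(K)+m-\delta-\rho\bigr),\qquad i=1,\dots,H. \label{eq:c}
\end{align}
It is \emph{balanced} if every transversality condition $e^{-at}u_i'(c_i)k_i\to0$ holds.
\end{Def}

Summing \eqref{eq:k} gives the resource constraint of~\cite{PB} with the proportional channel. A Central Bank with objective $W(k,c,m)$ maximizes $\int_0^\infty e^{-at}W\,dt$ subject to \eqref{eq:k}, taking the consumption paths as given. Its first-order conditions, with shadow prices $\lambda\in\R^H$, are
\begin{equation}
W_m+\lambda\cdot k=0,\qquad \dot\lambda=a\lambda-W_k-F_k\tp\lambda .
\label{eq:bank}
\end{equation}
For our objectives the first equation determines $m$, so \eqref{eq:k}--\eqref{eq:bank} is an autonomous system in $(k,c,\lambda)\in\R^{3H}$. As in~\cite{PB}, all initial values are inherited and no transversality condition is imposed. Also following~\cite{PB}, we call $W$ \emph{admissible} along an orbit if its Hessian is negative definite there.

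\begin{Def}
A path is an \emph{equilibrium} if both of the following hold.
\begin{enumerate}
\item[(a)] Each $c_i$ maximizes $\int_0^\infty e^{-at}u_i(c_i)\,dt$, given $k_i(0)$ and the paths of the return and the wage, among plans for which the present value of wealth has nonnegative lower limit.
\item[(b)] The instrument maximizes $\int_0^\infty e^{-at}W\,dt$ among all solutions of \eqref{eq:k} with $K>0$, the same $k(0)$ and the same $c(\cdot)$.
\end{enumerate}
\end{Def}

\subsection{Notation}

Let $f'(\kappa)=\delta+\rho$, $\eta:=-f''(\kappa)$ and $c^{\rm tot}:=w(\kappa)+a\kappa>0$. A \emph{profile} is a division of steady-state consumption, that is, a positive vector $c^*$ with $\sum_ic_i^*=c^{\rm tot}$. Given a profile, define increasing analytic functions $C_i$ on $\R$ by
\[
u_i'\bigl(C_i(x)\bigr)=e^{-x}u_i'(c_i^*),\qquad \bar C:=\textstyle\sum_iC_i .
\]
Every positive vector $c$ equals $C(x)$ for exactly one profile and one $x$, and both depend smoothly on $c$. Thus $x$ is the common fall in log marginal utility from its steady-state level. We write
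\[
D:=\sum_i\sigma_i(c_i^*)-\kappa a-\kappa^2\eta ,
\]
which for one household is the quantity $D$ of~\cite{PB}. Finally let $E:=\{z\in\R^H:\sum_iz_i=0\}$ and
\[
V:=e^{-x}K,\qquad z:=e^{-x}(k-K\ell)\in E,\qquad G(x):=e^{-x}\bigl(C(x)-\bar C(x)\ell\bigr)\in E .
\]

\begin{lem}
\label{Reduction}
The profile is constant along every path, and
\begin{equation}
\dot x=f'(K)+m-\delta-\rho,\qquad \dot V=h(V,x),\qquad \dot z=az-G(x),
\label{eq:reduced}
\end{equation}
where $h(V,x):=aV+e^{-x}\bigl(w(e^xV)-\bar C(x)\bigr)$. We have $h_V=a+w'(K)>a$, $h(\kappa,0)=0$ and $h_x(\kappa,0)=-D$. On a balanced path,
\begin{equation}
z(t)=\int_0^\infty e^{-as}G\bigl(x(t+s)\bigr)\,ds .
\label{eq:budget}
\end{equation}
\end{lem}
\begin{proof}
By \eqref{eq:c}, every $\log u_i'(c_i)$ falls at the rate $f'(K)+m-\delta-\rho$. This gives the first claim and the equation for $x$. Equation \eqref{eq:k} now reads $\dot k=(a+\dot x)k+w\ell-C(x)$, from which the other two equations follow. The derivatives of $h$ follow from $w'=-Kf''$ and $C_i'=\sigma_i(C_i)$. On a balanced path $e^{-at-x}k\to0$, so $e^{-at}z\to0$, and integration gives \eqref{eq:budget}.
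\end{proof}

The \emph{steady state} of a profile is the rest point $x=0$, $V=\kappa$, $z=G(0)/a$, $m=0$.

\subsection{The Rank of a Profile}

\begin{Def}
A profile has \emph{full rank} if the curve $G$ lies in no proper affine subspace of $E$. A point $x_0$ is \emph{regular} if $G'(x_0),\dots,G^{(H-1)}(x_0)$ is a basis of $E$.
\end{Def}

Analytic functions are linearly independent exactly when their Wronskian is not identically zero. Hence a profile has full rank if and only if it has a regular point, and in that case all points outside a closed discrete set are regular.

\begin{prop}
\label{Rank}
\begin{enumerate}
\item[(a)] If the households have pairwise distinct constant relative risk aversions $\theta_i$, every profile has full rank, and almost every profile has $D\neq0$.
\item[(b)] If they have the same constant relative risk aversion and $H\geq3$, no profile has full rank.
\item[(c)] Suppose they share a utility $u$, and let $C^0(x):=(u')^{-1}(e^{-x})$. If $C^0$ solves a nontrivial homogeneous linear differential equation with constant coefficients, then for all large $H$ no profile has full rank. Otherwise, for every $H$, almost every profile has full rank.
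\end{enumerate}
\end{prop}
\begin{proof}
Each linear functional on $E$ is represented by a unique $p\in\R^H$ with $p\cdot\ell=0$, and then $p\cdot G=e^{-x}p\cdot C$. So full rank fails exactly when $p\cdot C(x)$ is a constant multiple of $e^x$ for some $p\neq0$ with $p\cdot\ell=0$.

In (a), $C_i=c_i^*e^{x/\theta_i}$. Independence of exponentials forces $p_i=0$ whenever $\theta_i\neq1$, and $p\cdot\ell=0$ removes the one entry that may remain. Also $D$ is a nonconstant affine function of the profile, since $\sigma_i(c_i^*)=c_i^*/\theta_i$. In (b), take $p$ orthogonal to $\ell$ and $c^*$.

In (c), $C_i(x)=C^0(x+s_i)$, and profiles parametrize the vectors $s\in\R^H$ up to a common shift. The translates of $C^0$ span a finite-dimensional space exactly when $C^0$ solves an equation of the stated kind, because such a space is closed under differentiation. If the dimension is $N$ and $H\geq N+2$, some $p\neq0$ has $p\cdot\ell=0$ and $p\cdot C\equiv0$. If it is infinite, the functions $e^x,C^0(x+s_1),\dots,C^0(x+s_H)$ are independent for some $s$. The determinant of their values at $H+1$ suitable points is then a nonzero analytic function of $s$. So they are independent for almost every $s$, and a common shift preserves independence.
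\end{proof}

\section{Stability}

The results of this section do not require the policy to come from an objective.

\subsection{The Impossibility Theorem}

\begin{thm}
\label{Impossibility}
\begin{enumerate}
\item[(a)] Let $H\geq3$. Close \eqref{eq:k}--\eqref{eq:c} with any policy $m=M(k,c,\lambda)$, $\dot\lambda=L(k,c,\lambda)$, where $M$ and $L$ are $C^1$ and $\lambda$ has any finite dimension. At every rest point the Jacobian has the eigenvalue $a>0$ with multiplicity at least $H-2$. The initial conditions whose trajectories converge to a rest point form a null set.
\item[(b)] Suppose the profile of $c(0)$ does not have full rank. Then the vectors $k(0)$ from which some instrument path is balanced lie in a hyperplane.
\end{enumerate}
\end{thm}
\begin{proof}
(a) The states sharing the profile of a rest point form an invariant manifold. On it, let $p\in E$ be orthogonal to the value of $G'$ at the rest point. By \eqref{eq:reduced}, the functional $p\cdot z$ is a left eigenvector of the linearization with eigenvalue $a$. There are at least $H-2$ independent such $p$.

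Apply the centre-stable manifold theorem~\cite[Theorem III.7]{Shub} to the time-one map. It gives each rest point a neighbourhood such that the points whose forward orbits stay in it lie on a $C^1$ manifold of positive codimension. Countably many of these neighbourhoods cover the rest points. A convergent trajectory therefore meets one of countably many null sets at an integer time. The maps of the flow are local diffeomorphisms, so the preimages of these sets are null.

(b) Some nonzero $p\in E$ makes $p\cdot G$ constant. Then \eqref{eq:budget} gives $p\cdot z(0)=p\cdot G(0)/a$, a nontrivial affine equation in $k(0)$.
\end{proof}

\begin{rem}
With a common constant relative risk aversion, aggregate capital and consumption obey exactly the equations of~\cite{PB}, and for $D>0$ the Central Bank of that paper stabilizes them. Yet if $H\geq3$, from almost every distribution of wealth some household violates its transversality condition, and no other policy can prevent this. The aggregates give no sign of the failure.
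\end{rem}

\subsection{The Size of a Correctable Error}

We now allow policies that are discontinuous, depend on history, and use complete knowledge of the economy. A household's error is a mismatch between its consumption and its wealth, and we measure it in units of wealth.

\begin{Def}
Let $I=[x_0-\varepsilon,x_0+\varepsilon]$. A balanced path with $x(t)\in I$ for all $t$ has \emph{tolerance} $\tau$ in the band $I$ if the following holds. For every $t\geq0$ and every $\Delta\in E$ with $|\Delta|\leq\tau$, some balanced path starts from $(k(t)+\Delta,c(t))$ and keeps $x$ in $I$.
\end{Def}

\begin{thm}
\label{Upper}
Every tolerance in the band $I$ satisfies
\[
\tau\leq\frac{2e^{x_0+\varepsilon}}{a}\,\frac{(\varepsilon/2)^{H-1}}{(H-1)!}\,\max_I\bigl|G^{(H-1)}\bigr| .
\]
\end{thm}
\begin{proof}
The values of $G$ at the $H-1$ Chebyshev nodes of $I$ lie in an affine hyperplane of $E$, since $\dim E=H-1$. Choose a unit vector $p\in E$ for which $p\cdot G$ takes one value $g_0$ at all the nodes. The remainder formula for interpolation gives, on $I$,
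\[
|p\cdot G-g_0|\leq B:=\frac{2(\varepsilon/2)^{H-1}}{(H-1)!}\max_I\bigl|G^{(H-1)}\bigr| .
\]
By \eqref{eq:budget}, every balanced path in the band has $|p\cdot z-g_0/a|\leq B/a$. The errors $\Delta=\pm\tau p$ change $p\cdot z$ by $\pm\tau e^{-x}$, so $\tau e^{-x}\leq B/a$.
\end{proof}

\begin{rem}
\label{Numbers}
For constant relative risk aversions $\theta_i\geq\frac12$ and $x_0=0$, every derivative of $G$ is bounded on $I$ by $\sqrt2\,e^\varepsilon c^{\rm tot}$. The bound then decays faster than exponentially in $H$. With $\varepsilon=0.1$, and as a fraction of the present value $c^{\rm tot}/a$ of aggregate consumption, it is below $5\cdot10^{-3}$ for three households and below $10^{-8}$ for six.
\end{rem}

\begin{thm}
\label{Precaution}
Let $H\geq3$, let $x_0$ be regular, and let $q$ be even with $2\leq q\leq H-1$. There is $\gamma_1>0$ such that, for all small $\varepsilon$, every path with tolerance $\tau$ in $I$ satisfies
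\[
\int_0^\infty e^{-as}\bigl(x(t+s)-y\bigr)^q\,ds\geq\gamma_1\tau\qquad\text{for all }t\geq0,\ y\in I .
\]
In particular, if $\tau>0$, consumption does not converge.
\end{thm}
\begin{proof}
For $y$ near $x_0$ define $p_y\in E$ by $p_y\cdot G^{(q)}(y)=q!$ and $p_y\cdot G^{(j)}(y)=0$ for the other $j\in\{1,\dots,H-1\}$. It is nonzero and continuous in $y$. By Taylor's theorem, for small $\varepsilon$ and $x,y\in I$,
\[
0\leq p_y\cdot\bigl(G(x)-G(y)\bigr)\leq2(x-y)^q .
\]
By \eqref{eq:budget}, $p_y\cdot(z-G(y)/a)\geq0$ on every balanced path in the band. Apply this after the error $\Delta=-\tau p_y/|p_y|$, and apply \eqref{eq:budget} to the undisturbed path:
\[
\tau e^{-x(t)}|p_y|\leq p_y\cdot\bigl(z(t)-G(y)/a\bigr)\leq2\int_0^\infty e^{-as}\bigl(x(t+s)-y\bigr)^q\,ds .
\]
If $x(t)$ converged to $y$, the right side would tend to zero.
\end{proof}

\section{Policy-Induced Cycles}
\label{sec:cycles}

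In this section and the next we fix a profile of full rank with $D\neq0$, and a regular point $x_0$ near $0$. By Lemma~\ref{Reduction} and the implicit function theorem there is $V_0$ near $\kappa$ with
\[
h(V_0,x_0)=0,\qquad a_0:=h_V(V_0,x_0)>a,\qquad D_0:=-h_x(V_0,x_0)\neq0 .
\]
We first find a rule with a stable cycle, then adjust the rule so that shadow prices are stable too, and finally turn it into an objective.

\subsection{Linearization Along an Orbit}

A periodic orbit is \emph{stable} if its nontrivial Floquet multipliers lie inside the unit circle. We use the following standard \emph{persistence} property. Suppose a smooth family of vector fields has a stable orbit at one parameter value, and let $\mathcal A$ be a compact subset of its basin. Then for nearby parameters there is a stable orbit, varying smoothly, whose basin contains $\mathcal A$. The trajectories from $\mathcal A$ stay in a fixed compact set, and they converge uniformly in the initial point and the parameters. This follows from contraction of the Poincar\'e map and continuous dependence on bounded time intervals.

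A linear system $\dot r=A(t)r+b(t)\omega$ with transition matrix $\Phi$ is \emph{controllable} on $[0,T]$ if the vectors $\Phi(0,t)b(t)$ span its state space. Equivalently, no nonzero solution of the adjoint equation is orthogonal to $b(t)$ for all $t$. The second form shows that adding a feedback $b(t)\zeta(t)$ to $A(t)$ preserves controllability. Here and below $\zeta$ denotes a row vector.

A \emph{pulse} at $t_0$ is a feedback obtained by multiplying $\zeta$ by a narrow nonnegative bump of integral one. As its width tends to zero, its effect is to insert the factor $\exp(b(t_0)\zeta)$ into the transition matrix. Successive pulses insert any finite product of such factors.

\begin{lem}
\label{Pulses}
Suppose that $0<t_1<\dots<t_H<T$ and that the vectors $v_j:=\Phi(0,t_j)b(t_j)$ form a basis. For every $\Lambda>0$ there are $\zeta_j$ such that inserting $\exp(b(t_j)\zeta_j)$ at each $t_j$ changes $\Phi(T,0)$ into $\Lambda\Phi(T,0)$.
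\end{lem}
\begin{proof}
With $v_j^*$ the dual basis, take $\zeta_j=(\log\Lambda)\,v_j^*\Phi(0,t_j)$. Transported back to time $0$, the $j$th factor multiplies $v_j$ by $\Lambda$ and fixes the other basis vectors.
\end{proof}

Suppose now that a rule $m=\varphi(k,x)$ has a periodic orbit in $\R^{H+1}$. The \emph{transverse system} is its linearization modulo the velocity of the orbit. It has dimension $H$, and the eigenvalues of its monodromy are the nontrivial multipliers. Any smooth periodic $\zeta(t)$ annihilating the velocity is the differential, along the orbit, of a function vanishing on the orbit. Adding that function to $\varphi$ leaves the orbit unchanged and adds the feedback $\zeta$. Thus every periodic feedback for the transverse system comes from a time-independent rule.

\subsection{A Small Stable Cycle}

\begin{prop}
\label{Cycle}
There is $\gamma>0$ such that for all small $\varepsilon>0$ the following holds. Some smooth rule $m=\varphi_0(k,x)$ has a stable periodic orbit $\Gamma$. Its basin contains a compact region $\mathcal T\subset\{|x-x_0|<\varepsilon\}$ on whose boundary the flow points strictly inward, and:
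\begin{enumerate}
\item[(a)] $(k+\Delta,x)$ is interior to $\mathcal T$ whenever $(k,x)\in\Gamma$, $\Delta\in\R^H$ and $|\Delta|\leq\gamma\varepsilon^{H-1}$;
\item[(b)] on $\Gamma$, $\dot x$ vanishes exactly twice per period;
\item[(c)] on $\Gamma$, $k$ and $\dot k$ are linearly independent except at finitely many times per period.
\end{enumerate}
Along $\Gamma$, $(k,x,m)$ is within $O(\varepsilon)$ of the rest point with $(V,x)=(V_0,x_0)$.
\end{prop}
\begin{proof}
Introduce coordinates $(\xi,y_0,\dots,y_{H-1})$ and an input $\nu$ by
\[
x=x_0+\varepsilon\xi,\qquad V=V_0+\varepsilon D_0y_0,\qquad
z=\frac{G(x_0)}a+\sum_{j=1}^{H-1}\varepsilon^jy_j\frac{G^{(j)}(x_0)}{j!},
\]
and $m=\delta+\rho-f'(K)+\varepsilon\nu$. By Taylor's theorem, \eqref{eq:reduced} becomes
\begin{equation}
\dot\xi=\nu,\qquad \dot y_0=a_0y_0-\xi+O(\varepsilon),\qquad \dot y_j=ay_j-\xi^j+O(\varepsilon)\quad(1\leq j\leq H-1),
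\label{eq:model}
\end{equation}
and this system is smooth in $\varepsilon$ at $\varepsilon=0$.

Set $\varepsilon=0$ and $\xi=\frac12\cos t$, and let $y$ be the unique $2\pi$-periodic solution. Then
\[
y_0=\frac{a_0\cos t-\sin t}{2(1+a_0^2)},\qquad y_1=\frac{a\cos t-\sin t}{2(1+a^2)} .
\]
The pair $(\xi,y_0)$ traces an ellipse, so the curve is embedded and is an orbit of some smooth rule.

The linearization along it is controllable. Indeed, an adjoint solution orthogonal to the input has zero $\xi$-component, and its other components are $p_0e^{-a_0t}$ and $p_je^{-at}$. The equation for the $\xi$-component reads
\[
p_0e^{(a-a_0)t}+\sum_{j=1}^{H-1}jp_j\,\xi(t)^{j-1}=0,\qquad0\leq t\leq2\pi .
\]
Comparing the two endpoints gives $p_0=0$. The polynomial then vanishes on an interval, so every $p_j=0$.

The transverse system is a quotient, so it is controllable too. Lemma~\ref{Pulses} with small $\Lambda$, realized by narrow pulses, gives a rule for which the orbit is stable. Let $\mathcal T\subset\{|\xi|<1\}$ be a small sublevel set of a Lyapunov function. We keep this rule and this set, in the rescaled coordinates, for small $\varepsilon>0$. Persistence gives $\Gamma$, which converges with all derivatives to the orbit just constructed as $\varepsilon\to0$.

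This gives (b) and the last assertion. An error $|\Delta|\leq\gamma\varepsilon^{H-1}$ leaves $\xi$ unchanged and moves $y$ by $O(\gamma)$, which gives (a). For (c), note that $k/K=\ell+z/V$, so dependence of $k$ and $\dot k$ implies $(z/V)'=0$. On the other hand
\[
\frac1\varepsilon\Bigl(\frac zV\Bigr)'=\frac{G'(x_0)}{V_0}\,\dot y_1-\frac{D_0G(x_0)}{aV_0^2}\,\dot y_0+O(\varepsilon).
\]
Since $a\neq a_0$, the limits of $\dot y_0$ and $\dot y_1$ are independent sinusoids. The inner product of the right side with $G'(x_0)$ therefore converges in $C^1$ to a nonzero sinusoid, and has finitely many zeros per period.
\end{proof}

From now on $\varepsilon$ is fixed. We write $T$ for the period of $\Gamma$ and place $t=0$ at the maximum of $x$, which by (b) is attained once per period.

\subsection{The Central Bank's Shadow Prices}

For a rule $\varphi$, put $\psi(k,c):=F(k,c,\varphi)$. The Central Bank takes consumption as given, so it evaluates a change in wealth by the \emph{frozen system} $\dot\Delta=\psi_k\Delta$ along $\Gamma$. Let $\Psi$ be the monodromy of this system. The shadow prices will follow the adjoint equation, with monodromy $e^{aT}(\Psi^{-1})\tp$. We therefore need a rule that damps errors when consumption responds and amplifies them when it does not. The next lemma separates these two effects.

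\begin{lem}
\label{Lie}
Let $b_1,b_2\in\R^H$ be linearly independent. For every $\zeta$, the pair $(\mathrm{Id},\exp(b_2\zeta))$ is a limit of finite products of pairs of the form $(\exp(b_1\zeta'),\exp(b_2\zeta'))$.
\end{lem}
\begin{proof}
The closure of the set of products is a closed subgroup of $GL_H(\R)\times GL_H(\R)$. Write $\langle\zeta,\zeta'\rangle:=(b_1\zeta,b_2\zeta')$. The Lie algebra $\mathfrak g$ of the subgroup contains every $\langle\zeta,\zeta\rangle$, and it suffices to show that it contains every $\langle0,\zeta\rangle$.

Choose $\zeta_1,\zeta_2$ with $\zeta_1b_1=\zeta_2b_2=1$ and $\zeta_1b_2=\zeta_2b_1=0$. Then
\[
\bigl[\langle\zeta_2,\zeta_2\rangle,\langle\zeta,\zeta'\rangle\bigr]
=\bigl\langle-(\zeta b_1)\zeta_2,\ \zeta'-(\zeta'b_2)\zeta_2\bigr\rangle .
\]
If $\zeta$ annihilates $b_1$ and $b_2$, this bracket sends $\langle\zeta,\zeta\rangle$ to $\langle0,\zeta\rangle$. It sends $\langle\zeta_1,\zeta_1\rangle$ to $\langle-\zeta_2,\zeta_1\rangle$, and the latter to $\langle0,\zeta_1\rangle$. Taking differences, $\mathfrak g$ contains $\langle\zeta_2,0\rangle$ and hence $\langle0,\zeta_2\rangle$. These elements span the required space.
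\end{proof}

\begin{prop}
\label{Rule}
There is a smooth rule $\varphi$, equal to $\varphi_0$ on $\Gamma$ and near the boundary of $\mathcal T$, for which $\Gamma$ is stable, $\mathcal T$ lies in its basin, and
\begin{equation}
\|\Psi^{-1}\|\leq\tfrac14e^{-aT}.
\label{eq:expanding}
\end{equation}
\end{prop}
\begin{proof}
\emph{The frozen system is controllable.} Its input vector is $k$. Up to feedback, the variations $(\hat V,\hat z)$ of $(V,z)$ at fixed $x$ obey
\[
\dot{\hat V}=\bigl(a+w'(K)\bigr)\hat V+V\omega,\qquad \dot{\hat z}=a\hat z+z\omega .
\]
An adjoint solution orthogonal to the input gives $p_0\in\R$ and $p\in E$ with
\[
\frac{p\cdot z(t)}{V(t)}=-p_0\exp\Bigl(-\int_0^tw'(K)\,ds\Bigr),\qquad0\leq t\leq T .
\]
The left side is periodic and $w'>0$, so $p_0=0$. Then $p\cdot z\equiv0$, and by \eqref{eq:reduced} $p\cdot G$ vanishes on an interval. Analyticity and full rank give $p=0$.

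\emph{Choice of the linear feedback.} By controllability and Proposition~\ref{Cycle}(b),(c), we can choose times $t_j$ as in Lemma~\ref{Pulses} for the frozen system, at which $\dot x\neq0$ and $k,\dot k$ are independent. At such a time, identify the state space of the transverse system with the variations of $k$ at fixed $x$. The input vector $(k,1)$ becomes
\[
b_1=k-\dot k/\dot x,\qquad\text{while the frozen system has}\qquad b_2=k .
\]
These vectors are independent. A covector annihilating the velocity $(\dot k,\dot x)$ is determined by its $k$-part $\zeta$, which is arbitrary. The corresponding pulse inserts $\exp(b_1\zeta)$ into the transverse system and $\exp(b_2\zeta)$ into the frozen one.

By Lemmas~\ref{Pulses} and~\ref{Lie}, finitely many narrow pulses multiply the frozen monodromy by any $\Lambda>0$ and leave the transverse monodromy unchanged, both up to an arbitrarily small error. For large $\Lambda$ this gives a feedback under which $\Gamma$ is stable and \eqref{eq:expanding} holds.

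\emph{Preserving the basin.} Take tubular coordinates $(\vartheta,r)\in(\R/T\mathbb Z)\times\R^H$ in which $\Gamma$ is $r=0$, $\vartheta=t$. Under $m=\varphi_0+\omega$,
\[
\dot\vartheta=1+O(|r|+|\omega|),\qquad \dot r=A(\vartheta)r+b(\vartheta)\omega+O(|r|^2+|r||\omega|).
\]
Write the feedback just found as $\omega=Z(\vartheta)r$. Both $A$ and $A+bZ$ are stable. Inverting periodic Lyapunov matrices gives smooth periodic positive definite $Y_0,Y_1$ with
\[
Y_j'>(A+jbZ)Y_j+Y_j(A+jbZ)\tp,\qquad j=0,1 .
\]
For $s\in[0,1]$ put $Y_s:=(1-s)Y_0+sY_1$ and $Z_s:=sZY_1Y_s^{-1}$. Averaging the two inequalities shows that $Y_s$ satisfies the same inequality for $A+bZ_s$.

Given $r_1>0$, choose a smooth $s(r)\in[0,1]$ that equals $1$ near $0$, vanishes for $|r|\geq r_1$, and has $|r||\nabla s|\leq r_1$. A slowly varying function of $\log|r|$ will do. Set
\[
\varphi:=\varphi_0+Z_{s(r)}(\vartheta)\,r,\qquad \mathcal L:=r\tp Y_{s(r)}(\vartheta)^{-1}r .
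\]
On a fixed tube, $\mathcal L$ is comparable to $|r|^2$ and $\dot{\mathcal L}\leq-\bigl(\mu-O(r_1+|r|)\bigr)|r|^2$, where $\mu>0$ and all constants are independent of $r_1$. For small $r_1$, the tube $|r|\leq r_1$ therefore lies in the basin of $\Gamma$ under $\varphi$. Every trajectory from $\mathcal T$ reaches this tube, because $\varphi=\varphi_0$ outside it.
\end{proof}

\subsection{Existence of a Stabilizing Objective}

We now regard $\Gamma$ as a curve in $(k,c)$-space, and extend $\varphi$ from a neighbourhood of $\mathcal T$ to a smooth compactly supported function of $(k,c)$. The objective is
\begin{equation}
W(k,c,m):=\sum_iu_i(c_i)-\Pi(k,c)-\alpha Q(k,c)-\frac{\bigl(m-\varphi(k,c)\bigr)^2}{2\beta},
\label{eq:W}
\end{equation}
with small $\alpha,\beta>0$. The last term is a cost of departing from a reference rule, as in Walsh~\cite{Walsh}. The smooth function $\Pi$ takes values in $[0,1]$, vanishes near $\Gamma$, and equals $1$ at distance at least $\varrho$ from $\Gamma$. The constant $\varrho>0$ is fixed in Lemma~\ref{Coercive}; in this subsection it is arbitrary.

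The function $Q$ supplies curvature in $k$. Let $s(t)$ be a smooth map of $\R/T\mathbb Z$ that is uniformly close to the identity and constant near the two zeros of $\dot x$. Away from those zeros $x$ is a local coordinate on $\Gamma$. Hence $k(s(t))$ extends to a smooth function $\hat k$ near $\Gamma$ that locally depends on $x$ alone. Let $Q$ be smooth, compactly supported, and equal to $|k-\hat k|^2$ near $\Gamma$. Along $\Gamma$ we have $Q_{kk}=2\,\mathrm{Id}$, while $Q_k$ is as small as we please.

For this objective, \eqref{eq:bank} reads
\begin{equation}
m=\varphi+\beta\,k\cdot\lambda,\qquad
\dot\lambda=(a-\beta\,k\cdot\lambda)\lambda-\psi_k\tp\lambda+\Pi_k+\alpha Q_k .
\label{eq:closed}
\end{equation}
Let $\mathcal U\subset\R^{3H}$ be the open set of states with $(k,x)$ interior to $\mathcal T$, with $|\lambda|<1$, and with profile in a sufficiently small neighbourhood of the given one.

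\begin{thm}
\label{Existence}
For suitable $Q$, all small $\alpha$, and all $\beta$ small enough in terms of $\alpha$, the system \eqref{eq:k}--\eqref{eq:bank} has a periodic orbit $\mathcal O\subset\mathcal U$ with the given profile. It tends to $\Gamma\times\{0\}$ as $\alpha,\beta\to0$, and:
\begin{enumerate}
\item[(a)] $\mathcal O$ is stable among states with its profile. Each nearby profile has such an orbit near $\mathcal O$, and every trajectory from $\mathcal U$ converges to the orbit of its profile.
\item[(b)] If $(k,c,\lambda)\in\mathcal O$ and $|\Delta|\leq\gamma\varepsilon^{H-1}$, then $(k+\Delta,c,\lambda)\in\mathcal U$, and its trajectory keeps $|x-x_0|\leq\varepsilon$.
\item[(c)] $W$ is admissible along $\mathcal O$.
\end{enumerate}
\end{thm}
\begin{proof}
In the variables $(k,x,\lambda)$, the system depends smoothly on $\alpha$, $\beta$ and the profile, including at $\alpha=\beta=0$. At that value, and for the given profile, $(k,x)$ follows the rule $\varphi$ and $\Gamma\times\{0\}$ is an orbit. Its multipliers are those of $\Gamma$ together with the eigenvalues of $e^{aT}(\Psi^{-1})\tp$, so it is stable by \eqref{eq:expanding}.

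A trajectory of the rule from $\mathcal T$ approaches $\Gamma$ exponentially, with asymptotic phase. Along it, $\lambda$ solves a linear equation whose coefficients approach those of a stable periodic equation and whose forcing is eventually zero. So the basin contains $\mathcal T\times\{|\lambda|\leq1\}$, and persistence gives (a). It also bounds $\lambda$ uniformly, so for small $\beta$ the motion of $(k,x)$ still points into $\mathcal T$ on its boundary. Part (b) now follows from Proposition~\ref{Cycle}(a) and compactness.

For (c), the Hessian of $W$ along $\mathcal O$ is the sum of $-(dm-d\varphi)^2/\beta$ and the following form in $(k,c)$:
\[
\mathcal B:=\nabla^2\sum_iu_i-\alpha\nabla^2Q+(k\cdot\lambda)\nabla^2\varphi .
\]
It suffices to show that $\mathcal B$ is negative definite. At $\beta=0$ the orbit has $\lambda=\alpha\lambda_1$, where $\lambda_1$ is the periodic solution of $\dot\lambda_1=(a-\psi_k\tp)\lambda_1+Q_k$ along $\Gamma$. Its size is at most $\max_\Gamma|Q_k|$ times a constant depending only on $\varphi$. Choose $Q$ so that $|k\cdot\lambda_1|\,\|\varphi_{kk}\|\leq1$ on $\Gamma$. Then the $kk$-block of $\mathcal B$ is at most $-\alpha\,\mathrm{Id}$, the $kc$-block is $O(\alpha)$, and the $cc$-block is $\operatorname{diag}(u_i'')+O(\alpha)$. By the Schur complement, $\mathcal B$ is negative definite for small $\alpha>0$. By continuity it remains so for small $\beta$.
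\end{proof}

\section{Transversality and Optimality}

Trajectories from $\mathcal U$ remain in a compact set and $a>0$. They are therefore balanced, and they satisfy the Central Bank's transversality condition $e^{-at}\lambda\cdot k\to0$. We now show that they are equilibria.

\subsection{The Households}

\begin{prop}
\label{Households}
On every trajectory from $\mathcal U$, each household's consumption is optimal.
\end{prop}
\begin{proof}
Let $(\tilde k_i,\tilde c_i)$ be another plan at the same prices and with the same initial wealth. For both plans the derivative of $e^{-at-x}k_i$ is $e^{-at-x}(\ell_iw-c_i)$. By concavity and $u_i'(c_i)=e^{-x}u_i'(c_i^*)$,
\[
\int_0^te^{-as}\bigl(u_i(\tilde c_i)-u_i(c_i)\bigr)ds\leq u_i'(c_i^*)\,e^{-at-x(t)}\bigl(k_i(t)-\tilde k_i(t)\bigr).
\]
The upper limit of the right side is at most zero.
\end{proof}

\subsection{The Central Bank}

Write $(\bar k,c,\lambda)$ for a trajectory from $\mathcal U$, and put $\bar\omega:=\beta\,\bar k\cdot\lambda$. A \emph{deviation} is any solution $k$ of \eqref{eq:k} with $K>0$, the same $c(\cdot)$ and $k(0)=\bar k(0)$. Write its instrument as $m=\varphi(k,c)+\bar\omega+\omega$. The first three terms of \eqref{eq:W} are bounded along it, so its payoff is $-\infty$ unless $\int_0^\infty e^{-at}\omega^2dt<\infty$, which we assume.

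Fix $R>0$ so small that $K$ is bounded away from zero within distance $R$ of $\mathcal T$, and put
\[
\Delta:=k-\bar k,\qquad d:=\min\{|\Delta|,R\},\qquad N(k):=\psi(k,c)+\bar\omega k .
\]
Then $\dot\Delta=N(k)-N(\bar k)+\omega k$. For $\beta$ small enough that $|\bar\omega|\leq1$, it follows that
\begin{equation}
|\dot d|\leq M(d+|\omega|)\quad\text{almost everywhere.}
\label{eq:gronwall}
\end{equation}
In this subsection $M$ denotes constants independent of the trajectory, the deviation, and the small parameters $\alpha,\beta$. The next lemma shows that, near the cycle, every deviation has a cost.

\begin{lem}
\label{Coercive}
There is $\varrho>0$, depending only on $\varphi$ and $R$, for which the following holds with some constant $M_0$ and some neighbourhood $\mathcal N$ of $\Gamma\times\{0\}$. If $\alpha,\beta$ are small and the trajectory stays in $\mathcal N$ for $t\geq t_*$, then there is $t_0\in[t_*,t_*+2T]$ such that every deviation satisfies
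\[
\int_{t_0}^\infty e^{-at}d^2\,dt\leq M_0\int_{t_0}^\infty e^{-at}\bigl(\Pi(k,c)+\omega^2\bigr)dt .
\]
\end{lem}
\begin{proof}
Let $t_0<t_1<\cdots$ be the successive times after $t_*$ at which the trajectory crosses a local section through $(\Gamma(0),0)$, and let $I_j:=[t_j,t_{j+1}]$. Given $\varrho_1>0$, we can take $\mathcal N$, $\alpha$ and $\beta$ so small that $|t_{j+1}-t_j-T|\leq\varrho_1$ and that, on $I_j$, both $|(\bar k,c)(t)-\Gamma(t-t_j)|$ and $|\bar\omega|$ are at most $\varrho_1$. Put
\[
d_j:=d(t_j),\qquad J_j:=\int_{I_j}\bigl(\Pi(k,c)+\omega^2\bigr)dt .
\]
By \eqref{eq:gronwall}, $d\leq M(d_j+J_j^{1/2})$ on $I_j$. We claim that
\begin{equation}
d_j\leq\tfrac12e^{-aT}d_{j+1}+MJ_j^{1/2}.
\label{eq:step}
\end{equation}

Suppose first that $d_j\leq r$ and $J_j\leq r^2$, with $r$ small. Then $d=|\Delta|$ on $I_j$, and comparison with the frozen system gives
\[
|\Delta(t_{j+1})-\Psi\Delta(t_j)|\leq M(r+\varrho_1)d_j+MJ_j^{1/2},
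\]
with $M$ depending only on $\varphi$ and $R$. By \eqref{eq:expanding}, $|\Psi\Delta(t_j)|\geq4e^{aT}d_j$. This proves \eqref{eq:step} when $r$ and $\varrho_1$ are small, and we fix such an $r$.

Since $d\leq R$, inequality \eqref{eq:step} also holds, with a larger $M$, whenever $J_j$ exceeds a fixed positive number. It remains to bound $J_j$ below when $d_j>r$. Write $\Gamma(0)=(k^0,c^0)$. Because $x$ attains its maximum only once, no other point of $\Gamma$ has consumption $c^0$. So the closed set $\{(k,c^0):|k-k^0|\geq r/2\}$ has positive distance from $\Gamma$. Define $3\varrho$ to be this distance, and take $\varrho_1<\min\{\varrho,r/2\}$.

If $d_j>r$, the point $(k,c)(t_j)$ is at distance at least $2\varrho$ from $\Gamma$. While that distance lies between $\varrho$ and $2\varrho$, it changes at a rate of at most $M(1+|\omega|)$. Hence on a short interval of fixed length after $t_j$, either $\Pi=1$ throughout or $\int|\omega|\geq\varrho/(2M)$. In both cases $J_j$ is bounded below, and \eqref{eq:step} follows.

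Squaring \eqref{eq:step} and using $t_{j+1}-t_j\leq2T$ gives
\[
e^{-at_j}d_j^2\leq\tfrac12e^{-at_{j+1}}d_{j+1}^2+Me^{-at_j}J_j .
\]
The sum of the left sides is finite because $d\leq R$. It is therefore at most $2M\sum_je^{-at_j}J_j$. Together with the bound for $d$ on $I_j$, this proves the lemma.
\end{proof}

\begin{thm}
\label{Optimal}
Take $\varrho$ from Lemma~\ref{Coercive}. If $\alpha$ and then $\beta$ are sufficiently small, every trajectory from $\mathcal U$ is an equilibrium.
\end{thm}
\begin{proof}
By Proposition~\ref{Households}, only the Central Bank remains. Choose a smooth map $\chi:\R^H\to\R^H$ with $\chi(\Delta)=\Delta$ for $|\Delta|\leq R/2$ and $\chi(\Delta)=0$ for $|\Delta|\geq R$. The function $S:=\lambda\cdot\chi(\Delta)$ is bounded and vanishes at $t=0$. The gain from a deviation is therefore $\int_0^\infty e^{-at}X\,dt$, where
\[
X:=W(k,c,m)-W(\bar k,c,\bar m)+\dot S-aS
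\]
and $\bar m$ is the instrument on the trajectory. Put $P:=\Pi+\alpha Q$ and suppress the argument $c$. By \eqref{eq:closed}, $\dot\lambda-a\lambda=P_k(\bar k)-N'(\bar k)\tp\lambda$ and $\bar\omega/\beta=\bar k\cdot\lambda$. Hence
\begin{align*}
X={}&-\bigl[P(k)-P(\bar k)-P_k(\bar k)\cdot\chi(\Delta)\bigr]
+\lambda\cdot\bigl[\chi'(\Delta)\bigl(N(k)-N(\bar k)\bigr)-N'(\bar k)\chi(\Delta)\bigr]\\
&+\omega\,\lambda\cdot\bigl[\chi'(\Delta)k-\bar k\bigr]-\frac{\omega^2}{2\beta}.
\end{align*}
All three brackets are bounded. The first two vanish to second order at $\Delta=0$ and the third to first order, so they are $O(d^2)$, $O(d^2)$ and $O(d)$. When $\Pi$ vanishes near $(\bar k,c)$, the first bracket equals $\Pi(k,c)+O(\alpha d^2)$. Since $\lambda$ is bounded, Young's inequality gives, for $\beta\leq\frac14$,
\begin{align}
X&\leq Md^2-\frac{\omega^2}{4\beta}&&\text{at all times},\label{eq:early}\\
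X&\leq M(\alpha+|\lambda|)d^2-\Pi(k,c)-\omega^2&&\text{when $\Pi$ vanishes near $(\bar k,c)$}.\label{eq:late}
\end{align}

Shrink $\mathcal N$ and $\alpha$ so that, on $\mathcal N$, $\Pi$ vanishes and $MM_0(\alpha+|\lambda|)\leq1$. By persistence there is a time $t_*$ after which all trajectories from $\mathcal U$ stay in $\mathcal N$, and it can be taken the same for all small $\alpha,\beta$ and all nearby profiles. By \eqref{eq:late} and Lemma~\ref{Coercive},
\[
\int_{t_0}^\infty e^{-at}X\,dt\leq0 .
\]
On $[0,t_0]$, \eqref{eq:gronwall} and $d(0)=0$ give $\int e^{-at}d^2\leq M_1\int e^{-at}\omega^2$, with $M_1$ independent of $\beta$ because $t_0\leq t_*+2T$. By \eqref{eq:early}, the integral of $e^{-at}X$ over $[0,t_0]$ is also nonpositive once $4\beta MM_1\leq1$. So no deviation is profitable.
\end{proof}

\section{Comparison with Unrestricted Policies}

We can now compare the optimizing Central Bank with a policy that may choose any instrument path and knows everything.

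\begin{thm}
\label{Main}
Let $H\geq2$ and fix a profile with $D\neq0$. The following are equivalent.
\begin{enumerate}
\item[(a)] For some $c(0)$ with this profile, the set of $k(0)$ from which some instrument path is balanced is not null.
\item[(b)] The profile has full rank.
\item[(c)] For every neighbourhood of the steady state there is a smooth time-independent objective whose system has a periodic orbit, with this profile, along which $(k,c,m)$ stays in that neighbourhood. The objective is admissible along the orbit, and the orbit is stable within its profile. Every trajectory from an open subset of $\R^{3H}$ containing the orbit is a balanced equilibrium and converges to a periodic orbit.
\end{enumerate}
If $H\geq3$, the orbit in (c) cannot be replaced by a rest point.

When (a)--(c) hold, for every regular $x_0$ sufficiently near $0$ there are $\gamma,\gamma'>0$ such that, for all small $\varepsilon$, the supremum $\tau^*(\varepsilon)$ of the tolerances in $[x_0-\varepsilon,x_0+\varepsilon]$ satisfies
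\[
\gamma\,\varepsilon^{H-1}\leq\tau^*(\varepsilon)\leq\gamma'\varepsilon^{H-1}.
\]
The lower bound is attained by a Central Bank as in (c), which corrects each error by continuing to follow its first-order conditions from its inherited shadow prices.
\end{thm}
\begin{proof}
Theorem~\ref{Impossibility}(b) shows that (a) implies (b). Given (b), choose a regular $x_0$ close to $0$ and then a small $\varepsilon$. Proposition~\ref{Cycle} and Theorems~\ref{Existence} and~\ref{Optimal} give (c). A slice of the open set in (c) gives (a). For $H\geq3$, the proof of Theorem~\ref{Impossibility}(a) finds the eigenvalue $a$ within the profile of any rest point. The upper bound on $\tau^*$ is Theorem~\ref{Upper}, and the lower bound is Theorem~\ref{Existence}(b).
\end{proof}

\begin{cor}
Let $H\geq3$ households have constant relative risk aversions. If these are pairwise distinct, then for almost every profile an optimizing Central Bank can sustain arbitrarily small stable cycles as in Theorem~\ref{Main}(c). If they are all equal, then from almost every initial state no instrument path is balanced.
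\end{cor}
\begin{proof}
Combine Proposition~\ref{Rank} with Theorems~\ref{Main} and~\ref{Impossibility}(b).
\end{proof}

\begin{rem}
At the steady state studied in~\cite{PB}, a feedback rule needs only $D\neq0$, whereas the optimizing Central Bank considered there needs $D>0$. With two or more households and a cycle, the sign of $D$ plays no part. Deriving the policy from an objective costs nothing in the rank condition or in the order of the tolerance.
\end{rem}

\section{Conclusion}

One optimizing Central Bank can replace the foresight of any finite number of households near the steady state, provided that $D\neq0$ and that their consumption responses have full rank. Without full rank no policy can do so (Theorem~\ref{Main}). With three or more households a smooth policy cannot do so at rest (Theorem~\ref{Impossibility}), and in a narrow band around a regular point any policy that tolerates errors must fluctuate permanently (Theorem~\ref{Precaution}). The errors that can be corrected have exact order $\varepsilon^{H-1}$. Policy thus reduces the infinite precision of the saddle path to a finite one, but the precision required grows very quickly with the number of households (Remark~\ref{Numbers}).

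The existence result is local. Its objective is built from the data of the economy, and we have shown it to be concave only near the cycle. It remains open whether a globally concave objective can do the same work, and how the answer changes when households face borrowing limits.

\end{document}
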